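\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\EE{\mathbb{E}}
\def\RR{\mathbb{R}}
\def\Xcal{\mathcal{X}}
\def\Mcal{\mathcal{M}}
\def\Rcal{\mathcal{R}}
\def\eps{\varepsilon}

\title{Hard-Negative Mining with Overlapping Classes:\\ Exact Neural-Collapse, Sharp Thresholds,\\ and a Separation from Dimensional-Collapse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When latent classes are disjoint and balanced and positive pairs are conditionally independent, every convex monotone contrastive loss is minimized by Neural-Collapse (NC): each class is mapped to one vertex of a regular simplex. We determine which losses keep this optimum when the classes overlap and conditional independence fails. For every convex monotone loss we give a necessary and sufficient condition, in two real variables, for NC to be optimal throughout a family of sampling mechanisms with given overlap and within-class spectral gap. Smooth increasing losses fail at every positive level of overlap, and smooth tilting of the negative distribution does not repair this. In contrast, mining the hardest negatives of a batch yields \emph{exact} NC, without labels, up to the threshold at which the classes cease to be identifiable. Exactness survives moderate class imbalance, and in a latent class model with pointwise noise below a universal constant the minimizer is the Bayes classifier composed with a simplex. Finally, we construct a mechanism with $C$ classes and arbitrarily small overlap on which the InfoNCE and triplet losses suffer Dimensional-Collapse (DC) to $C^{o(1)}$ dimensions, at every temperature, margin and number of negatives, while mining retains all $C-1$ dimensions.
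\end{abstract}

\section{Introduction}
Contrastive learning (CL) embeds data so that an anchor is closer to a related positive sample than to unrelated negative samples. It is common to favor \emph{hard} negatives, those that the current representation places near the anchor \cite{hermans,robinson,wangliu}. What does this achieve that random negatives do not?

Jiang, Nguyen, Aeron and Ishwar \cite{jiang} approached this question through the geometry of global minima. In an idealized latent class model they proved that Neural-Collapse (NC) \cite{papyan} minimizes every convex monotone contrastive loss. In their experiments, however, random negatives led to Dimensional-Collapse (DC), and hard negatives of a suitable level restored NC. Their theorems cannot register this benefit, because in their model random negatives already have the ideal optimum.

We show that this agreement between losses is special to the idealized model. Once positive pairs may cross class boundaries, the global optima separate. Random negatives can then make DC optimal, whereas hard-negative mining makes NC exactly optimal within an explicit window of hardness.

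\subsection{Main contributions}
All results concern unsupervised CL. We describe a sampling mechanism by the probability $\eps$ that a positive leaves the anchor's class, a bound $\theta$ on how strongly classes are confused, and a within-class spectral gap $\gamma$.

Theorem~\ref{thm:main} gives a lower bound for every convex monotone loss, together with an exact criterion for NC to be optimal for all mechanisms with given parameters. Corollary~\ref{cor:window} evaluates the criterion for mining. With the triplet loss on the hardest of $k$ negatives and many classes, the tolerance to confusion between pairs of classes is largest at $k\approx C\ln 2$, where half of the mined negatives come from the anchor's own class.

Theorem~\ref{thm:sharp} shows that mining produces exact NC whenever $\theta<\gamma$, and that no method can improve this threshold. Theorem~\ref{thm:hetero} allows unequal class sizes and sample-dependent overlap, and Corollary~\ref{cor:bayes} deduces exact recovery of the Bayes classifier.

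Theorem~\ref{thm:smooth} shows that smooth losses and smooth hardening functions lose NC unless all pairs of classes are confused equally often. Theorem~\ref{thm:dc} gives the separation between $C^{o(1)}$ and $C-1$ dimensions, and a corresponding separation between chance and perfect accuracy for linear probes. In particular, tuning the temperature of InfoNCE cannot replace mining.

\section{Related work}
\subsection{Optimal representation geometry}
Optimality of the simplex was proved for supervised CL in \cite{graf}, and for the latent class model of \cite{saunshi} with disjoint classes in \cite{awasthi,jiang}. The conditional use of Jensen's inequality in Theorem~\ref{thm:main} is taken from \cite{jiang}, which left open the case without conditional independence. Nguyen et al.\ \cite{nguyen} study that case, with imbalanced classes and positives that always share the anchor's label. They minimize their lower bound over unit-norm class means. Remark~\ref{rem:ci} shows that a spectral gap is needed once shorter class means are allowed to compete.

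Collapse under \emph{uniform} label noise or uniform inter-class weights appears in \cite{levi,vock}. By Theorem~\ref{thm:smooth}, that uniformity is essential for smooth losses. General augmentation graphs are treated in \cite{haochen}, which bounds the downstream error of a spectral loss. DC is studied through the dynamics of linear networks in \cite{jing}. In Theorem~\ref{thm:dc} it is a property of the global optimum over all representations.

\subsection{Hard negatives and exact recovery}
Mining within a batch is used in \cite{hermans,wangliu}, and exponential tilting in \cite{robinson}. The analysis of worst-case negatives in \cite{robinson} assumes that they come from other classes. We make no such assumption.

The closest results outside CL concern semidefinite relaxations for block models \cite{amini,hajek}, and the condition $\theta<\gamma$ is a spectral relative of strong assortativity \cite{amini}. Those programs impose explicit constraints on cluster sizes and matrix entries. We borrow from them the idea of cancelling cross-class edges with a dual variable. Here that variable is supplied by ties among mined negatives. Lemma~\ref{lem:core} is a standard fact about Choquet integrals \cite{schmeidler} and auctions \cite{border}. The graph in Theorem~\ref{thm:dc} is the bilinear forms graph \cite{delsarte}, a relative of the short code graph \cite{barak}.

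\section{Contrastive Learning Framework}
\subsection{Mathematical model}
\noindent\textit{Notation:} $C\ge3$ is the number of classes and $c:=C/(C-1)$. Statements about samples hold almost surely.

The anchor and positive $(x,x^+)$ form an exchangeable pair with marginal $p$ on a standard Borel space $\Xcal$. The negatives $x^-_1,\dots,x^-_k$ are IID from $p$ and independent of the pair. A representation is any measurable map $f$ from $\Xcal$ to the unit ball of $\RR^d$, where $d\ge C-1$. We write $G(x,x'):=f(x)^\top f(x')$.

\begin{definition}[Contrastive loss \cite{jiang}]
For $\psi:\RR^k\to\RR$ convex and non-decreasing in each argument,
\[
L(f):=\EE\,\psi\big(G(x,x^-_1)-G(x,x^+),\dots,G(x,x^-_k)-G(x,x^+)\big).
\]
\end{definition}

Classes are the cells of a labeling $y:\Xcal\to\{1,\dots,C\}$, which the learner never sees. We abbreviate $y=y(x)$ and $y^+=y(x^+)$, and put $\lambda_j:=\Pr(y=j)>0$ and $\mu_j:=\EE[f(x)\mid y=j]$. A \emph{mechanism} is a pair distribution together with a labeling.

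\begin{definition}[Neural-Collapse]
A representation exhibits NC if $f(x)=\mu_{y(x)}$, all $\|\mu_j\|=1$, and $\mu_i^\top\mu_j=-1/(C-1)$ for $i\ne j$. We denote such a map by $f^*$ and its kernel by $G^*$. We say that NC is \emph{optimal} if $L(f^*)\le L(f)$ for every $f$ in every dimension, and \emph{uniquely optimal} if equality forces $f$ to exhibit NC.
\end{definition}

\begin{definition}[Leak, confusion and gap]
The \emph{leak} at $x$ is $\eps(x):=\Pr(y^+\ne y\mid x)$. A mechanism has \emph{confusion at most $\theta$} if, outside the class of $x$, the law of $x^+$ given $x$ has a density $K(x,\cdot)\le\theta C$ with respect to $p$. It has \emph{gap at least $\gamma$} if $\gamma\le1-\eps(x)$ and, for all classes $j$ and bounded $h:\Xcal\to\RR$,
\begin{equation}\label{eq:gap}
\tfrac12\EE\big[(h(x)-h(x^+))^2\,1(y^+=j)\mid y=j\big]\ge\gamma\operatorname{Var}(h(x)\mid y=j).
\end{equation}
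\end{definition}

For $0\le\eps<1$, $0<\ell<C-1$ and $0\le\gamma\le1-\eps$, let $\Mcal=\Mcal(C,\eps,\ell,\gamma)$ be the family of all mechanisms with
\[
\lambda_j=1/C,\qquad \eps(x)\equiv\eps,\qquad \text{confusion at most }\theta:=\eps/\ell,\qquad\text{gap at least }\gamma .
\]
Thus each sample spreads its leak over at least $\ell$ classes' worth of data, in an otherwise arbitrary pattern. Disjoint classes with conditionally independent positives have $\eps=0$ and $\gamma=1$. We call $\ell$ \emph{admissible} if it is an integer and $\ell+1$ divides $C$. Admissibility is used only in converse statements.

\subsection{Hard-negative mining}
Let $t_{(1)}\ge\dots\ge t_{(k)}$ be the sorted arguments of $\psi$, so that $t_{(1)}$ belongs to the hardest negative.

\begin{definition}[Mining loss]
Let $w_1\ge\dots\ge w_k\ge0$ sum to one and let $\phi:\RR\to\RR$ be convex and non-decreasing. The associated mining loss and its \emph{profile} are
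\[
\psi(t_1,\dots,t_k)=\sum_{i=1}^k w_i\,\phi(t_{(i)}),\qquad g(u):=\sum_{i=1}^k w_i\Pr(\mathrm{Bin}(k,u)\ge i).
\]
The loss is \emph{linear} if $\phi(t)=t$. Up to a constant, this is the triplet loss with margin at least $2$.
\end{definition}

Such a $\psi$ is a maximum, over permutations of the weights, of convex non-decreasing functions. It is therefore a contrastive loss. The profile has $g(0)=0$ and $g(1)=1$, and it is concave because $g'(u)=k\,\EE\, w_{1+\mathrm{Bin}(k-1,u)}$. \emph{Top-$m$ mining} has $w_1=\dots=w_m=1/m$. \emph{Hardest-negative mining} is the case $m=1$, for which $g(u)=1-(1-u)^k$.

The alternative studied in \cite{jiang} is \emph{tilting}. There the joint law of the negatives is multiplied by a non-negative, non-decreasing hardening function $\eta(G(x,x^-_1),\dots,G(x,x^-_k))$ and renormalized for each anchor. We denote the resulting loss by $L_\eta$.

\section{Theoretical results}
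\subsection{Lower bound and exact criterion for Neural-Collapse}
Consider a mechanism in $\Mcal$. We measure the distance of $f$ from NC by two numbers. For each $x$, let $m_x:\Xcal\to[0,1]$ maximize $\int G(x,\cdot)\,m_x\,dp$ among functions that vanish on the class of $x$ and have $\int m_x\,dp=\ell/C$. We take $m_x$ to be a threshold function of $G(x,\cdot)$ that is constant on ties, so it is jointly measurable. Set
\[
b(f):=\frac C\ell\,\EE\!\int G(x,\cdot)\,m_x\,dp,\qquad
s(f):=1-\frac1C\sum_j\|\mu_j\|^2,\qquad t(f):=b(f)+\frac{1-s(f)}{C-1}.
\]
Here $s$ measures the splitting of classes and $t$ measures their merging. For real $s,t$ define
\begin{gather*}
N_0=1-s,\qquad N_1=-\frac{1-s}{C-1}+t,\qquad N_2=-\frac{1-s}{C-1}-\frac{\ell\,t}{C-1-\ell},\\
P_0=1-\frac{\gamma s}{1-\eps},\qquad P_1=N_1 .
\end{gather*}
Let $\sigma\sim\mathrm{Bernoulli}(\eps)$ and, independently, let $J_1,\dots,J_k$ be IID on $\{0,1,2\}$ with probabilities $\frac1C,\frac\ell C,\frac{C-1-\ell}C$. Then
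\[
\Psi(s,t):=\EE\,\psi(N_{J_1}-P_\sigma,\dots,N_{J_k}-P_\sigma)
\]
is an explicit convex function of two variables.

\begin{theorem}[Lower bound and exact criterion for every contrastive loss]\label{thm:main}
For every contrastive loss, every mechanism in $\Mcal$ and every $f$,
\begin{equation}\label{eq:lb}
L(f)\ge\Psi(s(f),t(f)),\qquad L(f^*)=\Psi(0,0).
\end{equation}
The numbers $s(f)$ and $t(f)$ are non-negative, and both vanish if and only if $f$ exhibits NC. Hence the condition
\begin{equation}\label{eq:crit}
\Psi(s,t)\ge\Psi(0,0)\quad\text{for all }s,t\ge0
\end{equation}
is \textbf{sufficient} for NC to be optimal throughout $\Mcal$, and NC is uniquely optimal if the inequality is strict away from the origin. If $\ell$ is admissible, then \eqref{eq:crit} is also \textbf{necessary} for NC to be optimal throughout $\Mcal$.
\end{theorem}

The gap enters through the following lemma, which needs neither balanced classes nor a constant leak.

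\begin{lemma}\label{lem:gap}
If the gap is at least $\gamma$, then $\EE[(1-G(x,x^+))\,1(y^+=j)\mid y=j]\ge\gamma(1-\|\mu_j\|^2)$.
\end{lemma}
\begin{proof}
Write $1-G(x,x^+)=\frac12\|f(x)-f(x^+)\|^2+\frac12(1-\|f(x)\|^2)+\frac12(1-\|f(x^+)\|^2)$, and let $v=\EE[\|f(x)\|^2\mid y=j]$. By \eqref{eq:gap}, applied to each coordinate, the first term contributes at least $\gamma(v-\|\mu_j\|^2)$. By exchangeability the other two together contribute $\EE[(1-\|f(x)\|^2)(1-\eps(x))\mid y=j]\ge\gamma(1-v)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $s,t,b$ for $s(f),t(f),b(f)$, and let $x'\sim p$ be independent of $x$. The mean of $G(x,x')$ given $y(x')=y$ is $1-s$. Let $\bar b$ be its mean given $y(x')\ne y$. Since $\EE\, G(x,x')=\|\EE f\|^2\ge0$, we have
\begin{equation}\label{eq:mean}
b\ge\bar b\ge-\frac{1-s}{C-1}.
\end{equation}
Thus $t\ge0$, and $s\ge0$ because $\|f\|\le1$. If $s=0$, then $f(x)=\mu_y$ and the means have unit norm. If also $t=0$, both inequalities in \eqref{eq:mean} are equalities. The first equality says that $\mu_i^\top\mu_j$ does not depend on $j\ne i$. By symmetry all these products coincide, and the second equality gives their value $-1/(C-1)$. Conversely, NC clearly gives $s=t=0$ and $L(f^*)=\Psi(0,0)$.

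\textit{Proof of the lower bound.} Let $\sigma=1(y^+\ne y)$. Put $J_i=0$ if $x^-_i$ is in the anchor's class. Otherwise, using independent randomness, put $J_i=1$ with probability $m_x(x^-_i)$ and $J_i=2$ with the remaining probability. Given $x$, the variables $\sigma,J_1,\dots,J_k$ have the joint law in the definition of $\Psi$. In particular they are independent of $x$. Condition on them.

The conditional mean of $G(x,x^-_i)$ is $N_0$ if $J_i=0$, and it is $b=N_1$ if $J_i=1$. If $J_i=2$ it is
\[
\frac{(C-1)\bar b-\ell b}{C-1-\ell}\ge N_2,
\]
by \eqref{eq:mean}. If $\sigma=0$, the conditional mean of $G(x,x^+)$ is at most $P_0$ by Lemma~\ref{lem:gap}. If $\sigma=1$, then given $x$ the positive lies outside the anchor's class and has density at most $C/\ell$. By the maximality of $m_x$, the conditional mean of $G(x,x^+)$ is then at most $b=P_1$. Jensen's inequality and the monotonicity of $\psi$ give \eqref{eq:lb}.

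\textit{Proof of necessity.} Suppose that $\Psi(s,t)<\Psi(0,0)$ for some $s,t\ge0$. By convexity we may scale $(s,t)$ down so that $s+t/c\le1$. Divide the classes into groups of size $\ell+1$. Let $\Xcal=\{1,\dots,C\}\times\{\pm1\}^M$ carry the uniform law, with the first coordinate as label. Given $x=(j,z)$, generate $x^+$ as follows.
\begin{itemize}
\item With probability $1-\eps$, keep $j$ and resample each bit of $z$ independently with probability $\gamma/(1-\eps)$.
\item With probability $\eps$, move to a uniformly chosen other class in the same group and resample all of $z$.
\end{itemize}
The operator in the first step has second largest eigenvalue $1-\gamma/(1-\eps)$, so this mechanism is in $\Mcal$. Let $f^{\rm grp}$ exhibit NC with respect to the groups, and consider the unit-norm map
\[
f(j,z)=\sqrt{1-s-t/c}\;f^*(j)\ \oplus\ \sqrt{t/c}\;f^{\rm grp}(j)\ \oplus\ \sqrt{s/M}\;z .
\]
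The first two blocks contribute $N_0$ to $G$ within a class, $N_1$ between different classes of a group, and $N_2$ between groups. As $M\to\infty$, the contribution of the third block tends in probability to $s(1-\gamma/(1-\eps))$ for a positive in the anchor's class, and to $0$ for all other positives and all negatives. By bounded convergence, $L(f)\to\Psi(s,t)<L(f^*)$.
\end{proof}

\begin{remark}[Disjoint classes without conditional independence]\label{rem:ci}
If $\eps=0$, Jensen's inequality gives $\Psi(s,t)\ge\Psi(s,0)$, and the construction above needs no groups. Let $\psi$ be differentiable with $\sum_i\partial_i\psi>0$. Let $\kappa_\psi$ be the fraction of $\EE\sum_i\partial_i\psi$, evaluated at $f^*$, that falls on negatives from the anchor's class. Differentiating in $s$ shows that NC is optimal throughout $\Mcal$ if and only if $\gamma\ge(C\kappa_\psi-1)/(C-1)$. For InfoNCE this threshold is positive, because $\partial_i\psi$ is strictly increasing in $t_i$.
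\end{remark}

\subsection{The window of hardness}
Consider a mining loss with $\phi$ differentiable at $-c$, $0$ and $c$. Put
\begin{gather*}
\kappa_0=g(\tfrac1C),\qquad\kappa_1=g(\tfrac{\ell+1}C)-g(\tfrac1C),\qquad\kappa_2=1-g(\tfrac{\ell+1}C),\\
A(u)=(1-u)\phi'(-c)+u\phi'(0),\qquad B(u)=(1-u)\phi'(0)+u\phi'(c).
\end{gather*}
The number $\kappa_0$ is the rate of class collisions among mined negatives. For a linear loss, $A=B=1$.

\begin{corollary}[Exact window for mining]\label{cor:window}
Throughout $\Mcal$ we have $L(f)-L(f^*)\ge S\,s(f)+T\,t(f)$, where
\begin{align*}
S&=\gamma A(\kappa_0)-\kappa_0B(\eps)+\frac{(1-\kappa_0)A(\eps)-\eps B(\kappa_0)}{C-1},\\
T&=A(\eps)\Big(\kappa_1-\frac{\ell\kappa_2}{C-1-\ell}\Big)-\eps B(\kappa_0).
\end{align*}
NC is uniquely optimal if $S,T>0$. For admissible $\ell$, it is optimal throughout $\Mcal$ if and only if $S,T\ge0$.
\end{corollary}
\begin{proof}
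For small $s,t\ge0$ we have $N_0>N_1\ge N_2$. The expected total weight given to negatives with $J_i=a$ is then $\kappa_a$, so $\Psi(s,t)=\sum_a\kappa_a\EE\,\phi(N_a-P_\sigma)$. The gradient of this expression at the origin is $(S,T)$. Convexity along rays gives $\Psi(s,t)\ge\Psi(0,0)+Ss+Tt$ for all $s,t\ge0$. Now apply Theorem~\ref{thm:main}.
\end{proof}

As an illustration, take linear hardest-negative mining and $\ell=1$, so that a class may be confused with a single rival. Let $C\to\infty$ with $k/C\to u$, and put $\kappa=1-e^{-u}$. Then $S\to\gamma-\kappa$ and $T\to\kappa(1-\kappa)-\eps$, so the window is
\[
\kappa(1-\kappa)>\eps\quad\text{(classes do not merge)},\qquad \kappa<\gamma\quad\text{(classes do not split)}.
\]
If $\gamma>1/2$, the tolerated leak is largest at $k\approx C\ln2$, where every $\eps<1/4$ is allowed.

\begin{theorem}[Mining attains the identifiability threshold]\label{thm:sharp}
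Let $\eps>0$.
\begin{enumerate}
\item[(i)] If $\theta<\gamma$, there are $m$ and $k$ for which NC is uniquely optimal for linear top-$m$ mining throughout $\Mcal$.
\item[(ii)] If $\gamma\le\theta\le1-\eps$ and $\ell$ is admissible, then some pair distribution belongs to $\Mcal$ under two different partitions into classes. No method that sees only the pairs can recover the classes throughout $\Mcal$.
\item[(iii)] Let $\ell$ be admissible and let $\psi$ be any contrastive loss that is strictly increasing in the direction $\mathbf 1=(1,\dots,1)$. If NC is optimal throughout $\Mcal$, then $k\ge\theta(C-1)$.
\end{enumerate}
\end{theorem}

The window displayed above opens at $k/C=\eps+O(\eps^2)$. For $\ell=1$, hardest-negative mining therefore matches the bound in (iii) to first order.

\begin{proof}
$(i)$ Since $\theta<\gamma\le1-\eps$ and $(\ell+1)\theta=\eps+\theta$, we can choose $\kappa$ with
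\[
\theta+\frac{1-\eps-\theta}C<\kappa<\gamma+\frac{1-\eps-\gamma}C,\qquad(\ell+1)\kappa<1 .
\]
The first inequality says that $C\kappa-1>\theta(C-1-\ell)>0$. Let $k\to\infty$ with $m/k\to1/(C\kappa)$. Then $g(u)=\EE\min\{\mathrm{Bin}(k,u),m\}/m\to\min\{C\kappa u,1\}$. Hence $\kappa_0\to\kappa$, $\kappa_1\to\ell\kappa$, and
\[
S\to\gamma-\frac{C\kappa-1+\eps}{C-1}>0,\qquad T\to\frac{\ell(C\kappa-1)}{C-1-\ell}-\eps>0 .
\]

$(ii)$ Give each class two equally likely points and form groups of $\ell+1$ classes. Let $x^+=x$ with probability $1-\eps-\theta$, and otherwise let $x^+$ be uniform on the group of $x$. The leak is $\eps$, and the confusion and gap both equal $\theta$. Exchanging the labels of two points from different classes of one group preserves these properties and changes the partition.

$(iii)$ Let $v\in\RR^k$ have entries $v_i=-c\,1(J_i\ne0)$, and let $\Delta=\psi(v+c\mathbf 1)-\psi(v)>0$. Then $\Psi(0,0)=\EE[\psi(v)+\eps\Delta]$. At $(s,t)=(0,c)$ we have $P_0=P_1=1$. There the argument of $\psi$ is entrywise at most $v+c\mathbf 1$, and at most $v$ if no $J_i$ equals $1$. Given $v$, some $J_i$ equals $1$ with probability at most $k\ell/(C-1)$. Thus
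\[
\Psi(0,c)-\Psi(0,0)\le\Big(\frac{k\ell}{C-1}-\eps\Big)\EE\Delta ,
\]
and Theorem~\ref{thm:main} requires the left side to be non-negative.
\end{proof}

\subsection{Unequal classes and recovery of the Bayes classifier}
We now let $\lambda_j$ and $\eps(x)$ vary. For a linear mining loss with profile $g$, define
\[
r(x):=1-\eps(x)-g(\lambda_{y(x)}),\qquad z_j:=C\,\EE[r(x)1(y=j)],\qquad\bar z:=\frac1C\sum_jz_j .
\]
Assume that $r>0$. For $y(x)=i\ne j=y(x')$ put
\[
\rho(x,x'):=(c\bar z+z_i-z_j)\,\frac{r(x)r(x')}{z_iz_j}.
\]
For roughly balanced classes $\rho$ is of order one, whereas $K$ may be of order $C$.

\begin{theorem}[Exact NC with unequal classes and variable leak]\label{thm:hetero}
Suppose that the gap is at least $\gamma>\max_ig(\lambda_i)$. Suppose also that there are $\xi>0$ and $v_i\in(\lambda_i,1)$ such that, whenever $y(x)=i\ne y(x')$,
\begin{equation}\label{eq:chords}
\frac{1-g(v_i)}{1-v_i}+\xi\ \le\ K(x,x')+\rho(x,x')\ \le\ \frac{g(v_i)-g(\lambda_i)}{v_i-\lambda_i}-\xi .
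\end{equation}
Then NC is uniquely optimal for the linear mining loss.
\end{theorem}

The proof uses the fact that mining is at least as hard as each member of a large set of sampling distributions.

\begin{lemma}\label{lem:core}
Let $Q$ be a probability measure with $Q(E)\le g(p(E))$ for all measurable $E$. Let $h:\Xcal\to[-1,1]$, and let $h_{(1)}\ge\dots\ge h_{(k)}$ be the sorted values of $h$ on the negatives. Then $\EE\sum_iw_ih_{(i)}\ge\int h\,dQ$.
\end{lemma}
\begin{proof}
We have $\Pr(h_{(i)}>a)=\Pr(\mathrm{Bin}(k,p(h>a))\ge i)$. Hence
\[
\EE\sum_iw_ih_{(i)}=-1+\int_{-1}^1g(p(h>a))\,da\ge-1+\int_{-1}^1Q(h>a)\,da=\int h\,dQ.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hetero}]
Fix $f$ and an anchor $x$ in class $i$. Let $\bar G(x)$ be the $p$-average of $G(x,\cdot)$ outside class $i$. Define $Q_x$ by its density with respect to $p$:
\[
q(x')=\begin{cases}g(\lambda_i)/\lambda_i,&y(x')=i,\\ K(x,x')+\rho(x,x')+\frac\xi2\big(G(x,x')-\bar G(x)\big),&y(x')\ne i.\end{cases}
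\]
Since $\sum_{j\ne i}(c\bar z+z_i-z_j)=Cz_i$, the integral of $\rho(x,\cdot)$ is $r(x)$. The total mass of $Q_x$ is therefore $g(\lambda_i)+\eps(x)+r(x)=1$.

Let $\delta\le\Delta$ be the two chord slopes in \eqref{eq:chords}. Outside class $i$ we have $\delta\le q\le\Delta$, because $|G-\bar G|\le2$. Also $\delta\ge0$, and $\Delta\le g(\lambda_i)/\lambda_i$ by concavity. So a set $E$ with $p(E)=u$ satisfies
\[
Q_x(E)\le\min\Big\{\frac{g(\lambda_i)}{\lambda_i}u,\ \ g(\lambda_i)+\Delta(u-\lambda_i),\ \ 1-\delta(1-u)\Big\}\le g(u).
\]
The last step holds because the minimum is the piecewise linear interpolant of $g$ at $0,\lambda_i,v_i,1$.

Lemma~\ref{lem:core} now gives $L(f)\ge\EE[\int G(x,\cdot)\,dQ_x-G(x,x^+)]$. With $G^*$ in place of $G$ and the same $Q_x$, the right side equals $L(f^*)$, since mining at $f^*$ and $Q_x$ both give weight $g(\lambda_i)$ to the anchor's class. Subtract the two expressions. The term $K$ cancels the cross-class positives exactly. Applying Lemma~\ref{lem:gap} to the remaining positives, we obtain
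\begin{align*}
L(f)-L(f^*)\ \ge\ &\sum_i\lambda_i\big(\gamma-g(\lambda_i)\big)(1-\|\mu_i\|^2)
+\frac\xi2\,\EE\big[(G(x,x')-\bar G(x))^2\,1(y(x')\ne y)\big]\\
&+\sum_{i\ne j}\frac{c\bar z+z_i-z_j}{C^2}\Big(\tilde\mu_i^\top\tilde\mu_j+\frac1{C-1}\Big),
\end{align*}
where $x'\sim p$ is independent of $x$ and $\tilde\mu_i$ is the $r$-weighted mean of $f$ on class $i$. The terms $z_i-z_j$ cancel by symmetry, so the last sum equals
\[
\frac{c\bar z}{C^2}\Big(\Big\|\sum_i\tilde\mu_i\Big\|^2+\sum_i(1-\|\tilde\mu_i\|^2)\Big)\ge0 .
\]
Thus $L(f)\ge L(f^*)$. In the case of equality, $f(x)=\mu_y$ has unit norm, $\sum_i\mu_i=0$, and $\mu_i^\top\mu_j$ does not depend on $j\ne i$. This is NC.
\end{proof}

The next corollary concerns the latent class model of \cite{jiang}, with class supports that may overlap.

\begin{corollary}[Mining recovers the Bayes classifier]\label{cor:bayes}
Let a latent class $Y$ be uniform on $C\ge100$ values, and let $x,x^+$ be IID given $Y$. Let $y(x)$ be the Bayes classifier. Assume that $\Pr(Y=y(x)\mid x)\ge0.95$ and that $\Pr(y(x)=j\mid Y=j)\ge0.95$ for every $j$. Then the minimizers of the linear hardest-negative loss with $k=\lfloor C/2\rfloor$ are exactly the maps that exhibit NC with respect to $y$.
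\end{corollary}

The constants are checked in Appendix~\ref{app:bayes} and have not been optimized.

\section{What happens without mining}
\subsection{Smooth losses and smooth hardening functions}
\begin{theorem}[NC is exceptional for smooth losses]\label{thm:smooth}
Let $\lambda_j=1/C$ and $\eps(x)\equiv\eps$. Let $\psi$ be differentiable with $\sum_i\partial_i\psi>0$, and let $\eta$ be positive and differentiable on $(-1,\infty)^k$. Unless $\Pr(y^+=j\mid y=i)$ is the same for all $i\ne j$, the map $f^*$ is not a local minimizer of $L_\eta$, even for $d=C-1$.
\end{theorem}

This covers random negatives ($\eta\equiv1$) and both the exponential and polynomial hardening functions of \cite{jiang}.

\begin{proof}
Put $H_{ij}=\Pr(y^+=j\mid y=i)-\eps/(C-1)$ for $i\ne j$, and $H_{ii}=0$. Then $H$ is symmetric and nonzero, and $H\mathbf 1=0$. For small $\delta$, adding $\delta H$ to the Gram matrix of the simplex gives a positive semidefinite matrix of rank $C-1$ with unit diagonal. It is realized by class-constant maps $f_\delta$ that tend to $f^*$.

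Differentiate $L_\eta(f_\delta)$ at $\delta=0$. There, $\psi$, $\eta$ and their derivatives depend only on which samples share the anchor's class. Given this information and $y$, the label of a negative is either $y$ or uniform on the other classes. The perturbation $H_{y,y(x_i^-)}$ of its score thus has conditional mean zero. So the negatives contribute nothing to the derivative, either directly or through the normalizing constant. The positive contributes
\[
-W\,\EE H_{y,y^+}=-\frac WC\sum_{i,j}H_{ij}^2<0,
\]
where $W>0$ is the tilted mean of $\sum_i\partial_i\psi$ given $y^+\ne y$.
\end{proof}

\begin{remark}[Tilting within a finite batch]
The implementation in \cite{jiang} tilts within a mini-batch, and this does approximate mining. Suppose that one negative is drawn from a batch of $k$ with probabilities proportional to $e^{\beta t_i}$, and that $\phi(t)=t$. The expected loss on that batch lies between $t_{(1)}-(\ln k)/\beta$ and $t_{(1)}$. By Corollary~\ref{cor:window}, every minimizer satisfies $S\,s(f)+T\,t(f)\le(\ln k)/\beta$, with $S$ and $T$ those of hardest-negative mining. If $k$ lies inside the window, minimizers approach NC as $\beta\to\infty$.
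\end{remark}

\subsection{Dimensional-Collapse at every temperature}
The departure from NC can be drastic. Fix $\eps\in(0,1/2]$. Let $x$ be uniform on the $n\times n$ matrices over $\mathbb F_2$, and let each matrix be its own class, so that $C=2^{n^2}$. Let $\Rcal_a$ be the set of matrices of rank $a$. With probability $1-\eps$ put $x^+=x$. Otherwise put $x^+=x+u$, with $u$ uniform on $\Rcal_1$.

\begin{theorem}[Separation between random negatives and mining]\label{thm:dc}
There is $n_0$, depending only on $\eps$, such that the following hold for $n\ge n_0$.
\begin{enumerate}
\item[(i)] Let $k\ge1$ be arbitrary, and let $\psi$ be either
\begin{itemize}
\item the InfoNCE loss $\log(\alpha+\sum_ie^{t_i/\tau})$, with any $\tau>0$ and $\alpha\ge1$, or
\item a pairwise loss $\sum_i\phi(t_i)$, with $\phi$ convex, non-decreasing and differentiable at $0$, and $\phi'(0)>0$.
\end{itemize}
Then the covariance matrix of every minimizer has rank less than $4^n=C^{o(1)}$.
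\item[(ii)] For the linear hardest-negative loss with $k=C/2^n$, NC is uniquely optimal, so the rank is $C-1$.
\end{enumerate}
\end{theorem}

Part (i) includes standard InfoNCE ($\alpha=1$), the averaged version implemented in \cite{jiang} ($\alpha=k$), and the triplet loss with any positive margin. Some restriction on $\alpha$ is needed, because $\tau\log\sum_ie^{t_i/\tau}$ tends to the hardest-negative loss as $\tau\to0$.

Let $\chi_v(u)=(-1)^{\operatorname{tr}(v^\top u)}$. For $v\in\Rcal_j$, let $\omega(a,j)$ be the mean of $\chi_v$ on $\Rcal_a$. Row and column operations show that it depends on $v$ only through $j$, and averaging over $v$ shows that it is symmetric in $a$ and $j$. The following estimates are proved in Appendix~\ref{app:rank}.

\begin{lemma}\label{lem:rank}
We have $2^{2an-a^2-2}\le|\Rcal_a|\le4^{an}$. Moreover, $\max_{a,j}|\omega(a,j)-2^{-aj}|\to0$ as $n\to\infty$.
\end{lemma}

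\begin{proof}[Proof of Theorem~\ref{thm:dc}]
$(i)$ Write $\omega_a=\omega(a,1)$, $p_b=|\Rcal_b|/C$, $\pi_0=1-\eps$ and $\pi_1=\eps$. All estimates below are uniform over the losses in the statement.

\textit{A candidate minimizer.} For $\nu\in[0,1]$ let $f_\nu(x)=\sqrt{\nu/|\Rcal_1|}\,(\chi_v(x))_{v\in\Rcal_1}$. Its kernel is $\nu\omega_a$ on pairs whose difference has rank $a$. Choose $\nu$ to minimize the convex function $L(f_\nu)$. Since $\sum_bp_b\omega_b=0$, the derivative at $0$ is a positive multiple of $-(1-\eps+\eps\omega_1)<0$. Hence $\nu>0$. For $a\in\{0,1\}$ define, at $f_\nu$,
\[
F_{ab}:=\EE\Big[1(x^+-x\in\Rcal_a)\sum_i\partial_i\psi\cdot1(x^-_i-x\in\Rcal_b)\Big]\ge0,\qquad
\Lambda_j:=\sum_{a,b}F_{ab}\big(\omega(a,j)-\omega(b,j)\big).
\]
The derivative of $L(f_\nu)$ is $-\Lambda_1$, so optimality of $\nu$ gives $\Lambda_1\ge0$ and $\nu\Lambda_1=\Lambda_1$. If $\phi$ has kinks, the subdifferential sum rule lets us choose subgradients, depending only on $(a,b)$, for which these two relations hold.

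\textit{Reduction to an eigenvalue inequality.} Expand any $f$ as $\sum_v\hat f(v)\chi_v$, and let $W_j=\sum_{v\in\Rcal_j}\|\hat f(v)\|^2$. Then $\sum_jW_j\le1$, and the mean of $G$ over pairs whose difference has rank $a$ is $\sum_jW_j\omega(a,j)$. Apply the subgradient inequality for $\psi$ at $f_\nu$, and average given the ranks of all differences from the anchor. Since $\Lambda_0=0$, this yields
\[
L(f)-L(f_\nu)\ge\nu\Lambda_1-\sum_jW_j\Lambda_j\ge\sum_{j\ge2}W_j(\Lambda_1-\Lambda_j).
\]
It suffices to prove that $\Lambda_1>\Lambda_j$ for all $j\ge2$. Every minimizer then has $W_j=0$ for $j\ge2$, so its covariance has rank at most $|\Rcal_1|=(2^n-1)^2$.

\textit{Comparison of the weights.} Let $\Phi:=\sum_{b\ne1}F_{1b}$, which is positive because $F_{10}>0$. We claim that
\begin{equation}\label{eq:flows}
F_{0b}\le F_{1b}/\eps\ \text{ for all }b,\qquad F_{0b}=o(\Phi)\ \text{ for each fixed }b\ge1 .
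\end{equation}
For a pairwise loss, $F_{ab}=k\pi_ap_b\,\phi'(\nu(\omega_b-\omega_a))$. The first claim follows from $\omega_1<\omega_0=1$ and the monotonicity of subgradients. For fixed $b\ge1$ and large $n$, Lemma~\ref{lem:rank} gives $\omega_b-1<\omega_{b+1}-\omega_1$. Hence $F_{0b}\le\eps^{-1}(p_b/p_{b+1})F_{1,b+1}$, and $p_b/p_{b+1}\to0$ by the same lemma.

For InfoNCE, put $\beta=\nu/\tau$. Then
\[
F_{ab}=\frac k\tau\,\pi_ap_b\,\EE\,\frac{e^{\beta\omega_b}}{\alpha e^{\beta\omega_a}+e^{\beta\omega_b}+R},
\]
where $R\ge0$ comes from the other $k-1$ negatives and has a law that does not depend on $a$ or $b$. The first claim is immediate. Fix $b\ge1$, and take $n$ so large that $b<n$ and $\omega_n\le\omega_b\le2/3$. The denominator for $F_{0b}$ is at least that for $F_{1n}$. Because $\alpha\ge1$, it is also at least half that for $F_{10}$. By Lemma~\ref{lem:rank},
\[
\frac{F_{0b}}{F_{1n}}\le\frac4\eps\,4^{bn}\,2^{-n^2}e^{2\beta},\qquad
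\frac{F_{0b}}{F_{10}}\le\frac2\eps\,4^{bn}e^{-\beta/3}.
\]
The first bound tends to zero uniformly for $\beta\le n^{3/2}$, and the second does so for $\beta>n^{3/2}$. This proves \eqref{eq:flows}.

\textit{The eigenvalue inequality.} Fix $j\ge2$ and let $h_a=\omega(a,1)-\omega(a,j)$. Then $h_0=0$, and $h_a=2^{-a}-2^{-aj}+o(1)$ uniformly in $a$ and $j$. For $b\ne1$, the main term of $h_1-h_b$ is at least $\frac14-\frac3{16}$ if $j=2$, and at least $\frac38-\frac14$ if $j\ge3$. So $h_1-h_b\ge1/20$ for large $n$, and
\[
\Lambda_1-\Lambda_j=\sum_{a,b}F_{ab}(h_a-h_b)\ge\frac\Phi{20}-\sum_{b\ge1}F_{0b}\big(2^{-b}+o(1)\big).
\]
Fix $b_0\ge1$ with $2^{-b_0}\le\eps/100$. By \eqref{eq:flows}, the terms with $b>b_0$ sum to at most $(1/100+o(1))\Phi$, and those with $b\le b_0$ sum to $o(\Phi)$. Hence $\Lambda_1>\Lambda_j$.

$(ii)$ The mechanism lies in $\Mcal$ with $\ell=(2^n-1)^2$ and $\gamma=1-\eps$. We have $\kappa_0\le k/C\to0$ and $\kappa_2\le e^{-k\ell/C}\to0$. So $S$ and $T$ both tend to $1-\eps$, and Corollary~\ref{cor:window} applies.
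\end{proof}

\begin{corollary}[Downstream separation]
Assign independent uniform signs to the $C$ classes. For any fixed minimizer in part (i), with probability $1-o(1)$ every affine classifier on its features has accuracy at most $1/2+C^{-1/4}$. On the features of part (ii), some affine classifier has accuracy $1$.
\end{corollary}
\begin{proof}
In case (i), Sauer's lemma shows that affine classifiers realize at most $(C+1)^{4^n}$ sign patterns. By Hoeffding's inequality, each exceeds the stated accuracy with probability at most $e^{-2\sqrt C}$, and a union bound finishes the proof. In case (ii), the $C$ feature vectors are affinely independent.
\end{proof}

\section{Conclusion and open questions}
Contrastive losses that share an optimum on ideal data behave very differently when classes overlap. At NC, all negatives from other classes are tied. Mining can resolve these ties so as to cancel the attraction between confused classes, while a smooth loss must spread its repulsion evenly. This gives an exact window of hardness, recovery up to the identifiability threshold, and an advantage in dimension that no temperature of InfoNCE reproduces.

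Our results describe global minima of population losses over unconstrained features. They do not analyze the Adam dynamics observed in \cite{jiang}, and they do not identify the minimizers of the tilted loss $L_\eta$. The necessity in Theorem~\ref{thm:main} is a statement about the family $\Mcal$, and an individual mechanism may allow a wider window. It remains open to describe the optimum of mining when some samples are fully ambiguous, as in Gaussian mixtures, and to decide whether the dimension in Theorem~\ref{thm:dc}(i) can be made polylogarithmic in $C$.

\appendix
\section{Proof of Corollary~\ref{cor:bayes}}\label{app:bayes}
We verify the hypotheses of Theorem~\ref{thm:hetero}. Let $\pi(x)$ be the posterior vector of $Y$. The law of $x^+$ given $x$ has density $C\pi(x)^\top\pi(x')$ with respect to $p$. This is at least $0.9025\,C$ within a class and at most $0.1\,C$ across classes. The assumptions also give $0.95\le C\lambda_j\le1/0.95$ and $\eps(x)\le1-0.95^2=0.0975$. The left side of \eqref{eq:gap} is at least $0.9025\,C\lambda_j\operatorname{Var}(h\mid y=j)$, so we may take $\gamma=0.85$.

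Since $0.495\,C\le k\le0.5\,C$, we have
\[
0.587\le e^{-k\lambda_j/(1-\lambda_j)}\le1-g(\lambda_j)\le e^{-k\lambda_j}\le0.625 .
\]
Hence $g(\lambda_j)<\gamma$, $r(x)\in[0.489,0.625]$ and $z_j\in[0.46,0.66]$. It follows that $0.13\le\rho\le2$, and so
\[
0.13\le K+\rho\le0.1\,C+2 .
\]
Take $v_i=5/C$. The lower slope in \eqref{eq:chords} is $(1-5/C)^{k-1}\le e^{-2.425}<0.089$. The upper slope is at least $(0.587-0.089)\,C/4.05>0.122\,C\ge0.1\,C+2.2$. Thus \eqref{eq:chords} holds with $\xi=0.04$. \qed

\section{Proof of Lemma~\ref{lem:rank}}\label{app:rank}
A matrix of rank $a$ factors as $UV^\top$ with $U,V\in\mathbb F_2^{n\times a}$, so $|\Rcal_a|\le4^{an}$. There are $|GL_a(\mathbb F_2)|\,2^{2a(n-a)}$ matrices of rank $a$ whose leading $a\times a$ block is invertible. Since $|GL_a(\mathbb F_2)|\ge2^{a^2}/4$, the lower bound follows.

Suppose that $a\le n/2$, and let $U,V$ be independent and uniform. For $v\in\Rcal_j$ we have $\EE\chi_v(UV^\top)=2^{-aj}$, because each of the $a$ pairs of columns contributes the probability $2^{-j}$ that a uniform vector lies in the kernel of $v$. Both matrices have full column rank with probability at least $1-2\cdot2^{a-n}$, and on that event $UV^\top$ is uniform on $\Rcal_a$. Therefore $|\omega(a,j)-2^{-aj}|\le4\cdot2^{-n/2}$. By symmetry the same bound holds if $j\le n/2$.

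If $a,j>n/2$, Parseval's identity for the uniform law on $\Rcal_a$ gives $|\Rcal_j|\,\omega(a,j)^2\le C/|\Rcal_a|$. Both sets have at least $2^{3n^2/4-2}$ elements, so $\omega(a,j)^2\le2^{4-n^2/2}$. In this range $2^{-aj}\le2^{-n^2/4}$ as well. \qed

\end{document}
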